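\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tR}{\widetilde{R}}

\title{A Short Proof of the Generalization Bound\\ for Infinite Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinite Task Learning fits a single kernel model to a continuum of tasks, using $n$ observations and $m$ quadrature nodes. For quantile regression and cost-sensitive classification with ridge parameter $\lambda$, Brault et al.\ bound its generalization gap by $O_P(1/\sqrt{\lambda n})+O(\log m/(\sqrt\lambda\,m))$. We give an elementary proof that needs no concentration inequality, no Rademacher complexity and no discrepancy theorem. For fixed $\lambda$ it works under the original assumptions. The constants are independent of $\lambda\in[1/n,1]$ whenever the functions in the hyperparameter RKHS have bounded variation, as they do for every $C^2$ kernel. We show by an example that the original $C^1$ assumption cannot give this uniformity.
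\end{abstract}

\section{INTRODUCTION}

Many losses come in one-parameter families. The parameter may be (i) the level of a quantile, as in quantile regression (QR), or (ii) the relative price of two kinds of error, as in cost-sensitive classification (CSC). \citet{takeuchi} showed how to learn such a family all at once when the models are affine. \citet{brault} extended this to vector-valued reproducing kernel Hilbert spaces (RKHSs), under the name Infinite Task Learning (ITL). Their main guarantee, the Generalization proposition of their Section~4, compares the true risk of the ITL estimator $h^*$ with its sampled empirical risk:
\begin{equation}\label{eq:main}
R(h^*)\le \tR_S(h^*)+O_P\Big(\frac1{\sqrt{\lambda n}}\Big)+O\Big(\frac{\log m}{\sqrt\lambda\,m}\Big).
\end{equation}

Theirs is the only proof of \eqref{eq:main} that we know of. It treats the sampling error by combining a stability theorem for operator-valued kernels \citep{audiffren,kadri} with the exponential inequality of \citet{be}. It treats the quadrature error by the Koksma--Hlawka inequality and a discrepancy bound, after estimating a variation through the zeros and signs of the residuals. Sharper stability inequalities have appeared since \citep{fv,bkz,nn}, and Rademacher averages \citep{bm} offer another route to the sampling error.

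None of these tools is needed. For the sampling error, a first-moment comparison due to \citet{ssss} is enough once it is applied to the penalized risk. For the quadrature error, both losses are affine in the hyperparameter, so signs play no role, and the nodes split into a few Riemann sums. This note makes two \emph{contributions}:
\begin{itemize}
\item We prove \eqref{eq:main} for QR and CSC together, in a two-sided form with explicit constants. The probabilistic part consists of one exchange of two observations, the variance of an i.i.d.\ mean and Markov's inequality.
\item We clarify the role of smoothness. Under the $C^1$ assumption of \citet{brault}, \eqref{eq:main} is true for each fixed $\lambda$, but can fail when $\lambda\to0$. It holds uniformly under a bounded variation condition, which the Gaussian kernels of their experiments satisfy.
\end{itemize}
Section~\ref{sec:setting} recalls the estimator. Section~\ref{sec:bounds} states the bound, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} concludes. The supplement contains the complete proofs.

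\section{FROM LOCAL LOSSES TO THE ITL ESTIMATOR}\label{sec:setting}

We describe the tasks, then the risks, and finally the model.

\paragraph{Notations:} We write $|u|_+=\max(u,0)$ and $\Theta=[0,1]$. The total variation of $f\colon\Theta\to\mathbb R$ is $V(f)$. The pair $Z=(X,Y)$ has law $P$ on $\cX\times\mathcal Y$, and $S=(z_1,\dots,z_n)$ is an i.i.d.\ sample from $P$. Kernels are assumed to be measurable.

\subsection{Two Parameterized Tasks}

Both local losses have the form
\begin{equation}\label{eq:affine}
v(\theta,y,u)=\theta\,a(y,u)+(1-\theta)\,b(y,u).
\end{equation}

\paragraph{Quantile Regression:} Here $\mathcal Y=[-B,B]$. The pinball loss is obtained with $a=|y-u|_+$ and $b=|u-y|_+$.

\paragraph{Cost-Sensitive Classification:} Here $\mathcal Y=\{-1,1\}$ and we put $B=1$. The weighted hinge loss is obtained with $a=\mathbf 1_{\{y=1\}}|1-u|_+$ and $b=\mathbf 1_{\{y=-1\}}|1+u|_+$. The hyperparameter of \citet{brault} is our $2\theta-1$.

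\medskip
In both cases $a$ and $b$ are convex and $1$-Lipschitz in $u$, with values in $[0,B+|u|]$. By \eqref{eq:affine} the same is true of $v$, and
\begin{equation}\label{eq:lip}
|v(\theta,y,u)-v(\theta',y,u')|\le (B+|u|)\,|\theta-\theta'|+|u-u'|.
\end{equation}

\subsection{Sampled Risks}

Let $\mu$ be any probability measure on $\Theta$, with quantile function $F^{-1}\colon[0,1]\to\Theta$. In dimension one, the Sobol and Halton sequences both reduce to the van der Corput sequence: if $j=\sum_k d_k2^k$ in binary, then $t_j=\sum_k d_k2^{-k-1}$. The nodes are $\theta_j=F^{-1}(t_j)$ and the weights are $1/m$.\footnote{For uniform $\mu$ this is the rule analyzed in the supplement of \citet{brault}. Their main text places $F^{-1}$ in the weights; we follow their proofs.} For $z=(x,y)$ set
\[
\ell(h,z)=\frac1m\sum_{j=0}^{m-1}v\big(\theta_j,y,h(x)(\theta_j)\big).
\]
The true, sampled, and sampled empirical risks are
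\[
R(h)=\E\int_\Theta v\big(\theta,Y,h(X)(\theta)\big)\,d\mu(\theta),\qquad
\tR(h)=\E\,\ell(h,Z),\qquad
\tR_S(h)=\frac1n\sum_{i=1}^n\ell(h,z_i).
\]

\subsection{Hypothesis Class}

Let $k_\cX$ and $k_\Theta$ be scalar kernels with $k_\cX(x,x)\le\kappa_\cX^2$ and $k_\Theta(\theta,\theta)\le\kappa_\Theta^2$, and put $\kappa=\kappa_\cX\kappa_\Theta$. The model is the RKHS $\cH_K$ of maps $\cX\to\cH_{k_\Theta}$ with kernel $K=k_\cX I$. It is identified with $\cH_{k_\cX}\otimes\cH_{k_\Theta}$, so that
\[
h(x)(\theta)=\langle h,\phi_{x,\theta}\rangle,\qquad \phi_{x,\theta}=k_\cX(\cdot,x)\otimes k_\Theta(\cdot,\theta).
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\|h(x)\|_{\cH_{k_\Theta}}\le\kappa_\cX\|h\|,\qquad
\|h\|_\infty:=\sup_{x,\theta}|h(x)(\theta)|\le\kappa\|h\|.
\end{equation}
For $\lambda>0$, the ITL estimator $h^*$ is the minimizer over $\cH_K$ of
\[
J_S(h)=\tR_S(h)+\tfrac\lambda2\|h\|^2 .
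\]
We use either of two smoothness conditions.
\begin{itemize}
\item \textbf{(S1) Lipschitz kernel}: $|k_\Theta(s,\theta)-k_\Theta(s,\theta')|\le C|\theta-\theta'|$ for all $s,\theta,\theta'$. This follows from the assumption of \citet{brault}, namely that $k_\Theta$ is $C^1$ with partial derivatives bounded by $C$.
\item \textbf{(S2) Bounded variation}: $V(g)\le\Gamma\|g\|_{\cH_{k_\Theta}}$ for all $g\in\cH_{k_\Theta}$. Every $C^2$ kernel satisfies this with $\Gamma^2=\sup|\partial_1\partial_2k_\Theta|$, because
\[
\|k_\Theta(\cdot,\theta)-k_\Theta(\cdot,\theta')\|_{\cH_{k_\Theta}}^2
=\int_\theta^{\theta'}\!\!\int_\theta^{\theta'}\partial_1\partial_2k_\Theta\le\Gamma^2(\theta-\theta')^2 .
\]
\end{itemize}

\section{GENERALIZATION BOUNDS}\label{sec:bounds}

The next statement bounds the sampling error and the quadrature error separately.

\begin{proposition}[Generalization]\label{prop:main}
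Consider QR or CSC with $n,m\ge1$ and $\lambda>0$. Put $r=\sqrt{B/\lambda}$ and $M=B+\kappa r$. Then
\begin{equation}\label{eq:sampling}
\E\,\big|\tR(h^*)-\tR_S(h^*)\big|\le\frac{2\kappa^2}{\lambda n}+\frac{M}{2\sqrt n}.
\end{equation}
Put $W=C\kappa_\cX^2/\lambda$ under \textup{(S1)}, or $W=\Gamma\kappa_\cX r$ under \textup{(S2)}. Then, for every sample,
\begin{equation}\label{eq:quadrature}
\big|R(h^*)-\tR(h^*)\big|\le(M+W)\,\frac{\log_2(m+1)}{m}.
\end{equation}
In particular, \eqref{eq:main} holds under \textup{(S1)} for every fixed $\lambda>0$. Under \textup{(S2)} it holds with constants independent of $\lambda\in[1/n,1]$.
\end{proposition}

\begin{proof}[Sketch of proof]
The sampling error has mean at most $2\kappa^2/(\lambda n)$, and it is bounded from below by a centered i.i.d.\ average. These two facts control its absolute value. By \eqref{eq:lip} the integrand has variation at most $M+W$, and the nodes form at most $\log_2(m+1)$ Riemann sums. See Section~\ref{sec:proof}.
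\end{proof}

\paragraph{Choice of $n$, $m$ and $\lambda$:} The logarithm in \eqref{eq:quadrature} can be dropped when $m$ is a power of two (Lemma~\ref{lem:blocks}). Under (S2), with such an $m\ge\sqrt n$, both errors vanish as soon as $\lambda n\to\infty$. Under (S1) alone, the quadrature bound that is uniform in $\lambda\le1$ is $O(\log m/(\lambda m))$.

\paragraph{Remarks:}
\begin{itemize}
\item Range of $\lambda$: the finite-sample bounds of \citet{brault} also contain terms of order $1/(\lambda n)$ and $1/\sqrt n$, so they reduce to \eqref{eq:main} in the same range. When $\lambda n\to0$ the bound \eqref{eq:main} diverges, whereas $R(0)\le B$. Remark~\ref{rem:tails} explains how classical results cover that case, and how they give exponential tails, which our first-moment argument does not.
\item Relation to \citet{brault}: two steps of the arXiv version need repair, and our proof avoids both. First, Theorem~12 of \citet{be} is quoted with $4\beta$ in place of $4n\beta$, where $\beta$ is the stability constant. The correct form gives only $1/(\lambda\sqrt n)$. Second, the variation estimate bounds $\sum_i\sqrt{\theta_{i+1}-\theta_i}$ by $1$ over all subdivisions, but this sum is $\sqrt p$ for $p$ equal steps. That estimate uses only the norm of $h^*(x)$, and (S2) is the property it calls for.
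\item Origin of the ideas: the stability of ridge minimizers goes back to \citet{be}. Our proof of \eqref{eq:sampling} is the argument of \citet{ssss} for stable empirical risk minimizers, applied to the penalized loss. Unlike the second-moment bound of \citet{fv}, it requires no covariance estimate. The splitting into blocks comes from the classical discrepancy estimate for the van der Corput sequence \citep[Chapter~2, Theorem~3.5]{kn}; we apply it directly to the integrand. Inequality \eqref{eq:dual} below is a form of the familiar bound on the dual coefficients of a support vector machine.
\end{itemize}

\section{AN EXAMPLE}\label{sec:example}

The two cases of Proposition~\ref{prop:main} cannot be merged, even for $m=\sqrt n$ and $\lambda\gg1/n$.

\begin{proposition}[Limits of the $C^1$ assumption]\label{prop:example}
Let $\mu$ be uniform. For both QR and CSC there are a law $P$, bounded kernels with $k_\Theta\in C^1(\Theta^2)$, and a sequence of triples $(n,m,\lambda)$ with $m=\sqrt n$ and $\lambda\le1$, such that
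\[
\lambda n\to\infty,\qquad \frac{\log m}{\lambda^\alpha m}\to0\quad\text{for every }\alpha<1,
\]
and yet $R(h^*)-\tR_S(h^*)\ge1/8$ almost surely along the whole sequence.
\end{proposition}

\begin{proof}[Sketch of proof]
The RKHS of a lacunary cosine kernel contains a function of moderate norm that equals $1$ at every node. All its elements have mean zero, so none of them fits the constant $1$ between the nodes. See Section~\ref{sec:proof-example}.
\end{proof}

Taking $\alpha=1/2$ shows that \eqref{eq:main} is not uniform in $\lambda$ under the $C^1$ assumption. More generally, the power of $\lambda$ that we obtain under (S1) cannot be lowered.

\section{CONCLUSION}\label{sec:conclusion}

The ITL generalization bound follows from the strong convexity of the objective, the affine dependence of the loss on the hyperparameter, and the binary structure of the nodes. It would be interesting to have an equally direct argument for density level set estimation, where the penalty is not strongly convex on $\cH_K$.

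\section*{SUPPLEMENTARY MATERIAL}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Proof of the Generalization Bound}\label{sec:proof}

We use one standard fact \citep[Chapter~11]{bc}. If $L$ is convex and continuous on a Hilbert space, then $J=L+\frac\lambda2\|\cdot\|^2$ has a unique minimizer $h_J$, and
\begin{equation}\label{eq:growth}
J(h)-J(h_J)\ge\tfrac\lambda2\|h-h_J\|^2\qquad\text{for all }h.
\end{equation}
By \eqref{eq:cs}, each $\ell(\cdot,z)$ is $\kappa$-Lipschitz. It is also convex and nonnegative, with $\ell(0,z)\le B$. So \eqref{eq:growth} applies to $J_S$, whose minimizer is $h^*$, and to $J_P=\tR+\frac\lambda2\|\cdot\|^2$, whose minimizer we call $\bar h$. In both cases, taking $h=0$ gives $B\ge J(h_J)+\frac\lambda2\|h_J\|^2\ge\lambda\|h_J\|^2$. Hence
\begin{equation}\label{eq:norm}
\|h^*\|\le r,\qquad\|\bar h\|\le r.
\end{equation}

\subsection{Sampling Error}

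\begin{lemma}\label{lem:sampling}
The error $\Delta=\tR(h^*)-\tR_S(h^*)$ satisfies $\E|\Delta|\le2\kappa^2/(\lambda n)+M/(2\sqrt n)$.
\end{lemma}

\begin{proof}
Let $S'$ be the sample $S$ with $z_1$ replaced by an independent copy $z'$, and let $h'$ minimize $J_{S'}$. The function $D=J_S-J_{S'}=\frac1n\big(\ell(\cdot,z_1)-\ell(\cdot,z')\big)$ is $(2\kappa/n)$-Lipschitz. Adding \eqref{eq:growth} for $J_S$ and for $J_{S'}$ gives
\[
\lambda\|h'-h^*\|^2\le D(h')-D(h^*)\le\frac{2\kappa}n\|h'-h^*\|,
\]
so $\|h'-h^*\|\le2\kappa/(\lambda n)$. Since $h^*$ is symmetric in the observations, $\E\tR_S(h^*)=\E\,\ell(h^*,z_1)$. Exchanging $z_1$ and $z'$ turns this into $\E\,\ell(h',z')$. Therefore
\[
\E\Delta=\E\big[\ell(h^*,z')-\ell(h',z')\big]\le\frac{2\kappa^2}{\lambda n}.
\]
Next, $\bar h$ minimizes $J_P$ and $h^*$ minimizes $J_S$, so
\[
\Delta=J_P(h^*)-J_S(h^*)\ \ge\ J_P(\bar h)-J_S(\bar h)=\tR(\bar h)-\tR_S(\bar h)=:T.
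\]
The function $\bar h$ does not depend on $S$, and $0\le\ell(\bar h,\cdot)\le M$ by \eqref{eq:norm}. Thus $\E T=0$ and $\E T^2\le M^2/(4n)$. As $\Delta-T\ge0$,
\[
\E|\Delta|\le\E(\Delta-T)+\E|T|\le\frac{2\kappa^2}{\lambda n}+\frac M{2\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Quadrature Error}

\begin{lemma}\label{lem:blocks}
Let $q$ be the number of ones in the binary expansion of $m$, so that $q\le\log_2(m+1)$. Every $f$ of bounded variation on $\Theta$ satisfies
\[
\Big|\sum_{j=0}^{m-1}f(\theta_j)-m\int_\Theta f\,d\mu\Big|\le q\,V(f).
\]
\end{lemma}

\begin{proof}
Put $g=f\circ F^{-1}$. Then $\int_0^1g=\int f\,d\mu$, and $V(g)\le V(f)$ because $F^{-1}$ is monotone. The first $p$ binary digits of $t_j$ are the last $p$ digits of $j$ in reverse order. So a block of $2^p$ consecutive indices puts exactly one point $t_j$ in each interval $[k2^{-p},(k+1)2^{-p})$, $0\le k<2^p$. The value $g(t_j)$ differs from the mean of $g$ on that interval by at most the variation of $g$ there. Summing over the block,
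\[
\Big|\sum_{j\in\text{block}}g(t_j)-2^p\int_0^1g\Big|\le V(g).
\]
The set $\{0,\dots,m-1\}$ is a disjoint union of $q$ such blocks.
\end{proof}

\begin{lemma}\label{lem:variation}
For every sample and every $x\in\cX$, $V(h^*(x))\le W$.
\end{lemma}

\begin{proof}
Under (S2) this follows from \eqref{eq:cs} and \eqref{eq:norm}. Assume (S1). Since $v$ is $1$-Lipschitz in $u$, for $g\in\cH_K$ and $t\in\mathbb R$ we have
\[
0\le J_S(h^*+tg)-J_S(h^*)\le|t|\,\|g\|_\infty+\lambda t\langle h^*,g\rangle+\tfrac\lambda2t^2\|g\|^2.
\]
Dividing by $|t|$ and letting $t\to0$ from either side gives
\begin{equation}\label{eq:dual}
\lambda\,|\langle h^*,g\rangle|\le\|g\|_\infty .
\end{equation}
Take $g=\phi_{x,\theta}-\phi_{x,\theta'}$. By (S1), $\|g\|_\infty\le C\kappa_\cX^2|\theta-\theta'|$. Hence $h^*(x)$ is $W$-Lipschitz on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Lemma~\ref{lem:sampling} is \eqref{eq:sampling}. Fix the sample and a point $(x,y)$, and let $f(\theta)=v(\theta,y,h^*(x)(\theta))$. By \eqref{eq:lip}, \eqref{eq:cs}, \eqref{eq:norm} and Lemma~\ref{lem:variation},
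\[
V(f)\le B+\|h^*\|_\infty+V(h^*(x))\le M+W.
\]
Apply Lemma~\ref{lem:blocks}, divide by $m$, and integrate over $(x,y)\sim P$. This gives \eqref{eq:quadrature}.

By Markov's inequality, with probability at least $1-\delta$,
\[
|R(h^*)-\tR_S(h^*)|\le\frac1\delta\Big(\frac{2\kappa^2}{\lambda n}+\frac M{2\sqrt n}\Big)+(M+W)\frac{\log_2(m+1)}m .
\]
For fixed $\lambda$ this yields \eqref{eq:main}. For $1/n\le\lambda\le1$ we have $1/(\lambda n)\le1/\sqrt{\lambda n}$ and $M\le(B+\kappa\sqrt B)/\sqrt\lambda$. Under (S2) we also have $W=\Gamma\kappa_\cX\sqrt B/\sqrt\lambda$, so the constants in \eqref{eq:main} do not depend on $\lambda$.
\end{proof}

\begin{remark}[Tails and very small $\lambda$]\label{rem:tails}
The following heavier route is not used above. Suppose that $\psi(z,\cdot)$ is $1$-Lipschitz, $\psi(\cdot,0)$ is bounded and $\|\varphi(z)\|\le\kappa$. Symmetrization and contraction \citep[Lemmas~26.2, 26.9 and~26.10]{ssbd} give
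\[
\E\sup_{\|h\|\le r}\Big[\E\,\psi\big(Z,\langle h,\varphi(Z)\rangle\big)-\frac1n\sum_{i=1}^n\psi\big(z_i,\langle h,\varphi(z_i)\rangle\big)\Big]\le\frac{2\kappa r}{\sqrt n}.
\]
Applying this at each node and averaging shows that $\Phi=\sup_{\|h\|\le r}(\tR-\tR_S)(h)$ has mean at most $2\kappa r/\sqrt n$. Replacing one observation changes $\Phi$ by at most $M/n$. By McDiarmid's inequality and \eqref{eq:norm}, with probability at least $1-\delta$,
\[
\Delta\le\Phi\le\frac{2\kappa r}{\sqrt n}+M\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
Together with \eqref{eq:quadrature}, this extends the uniform form of \eqref{eq:main} under (S2) to all $\lambda\in(0,1]$.
\end{remark}

\section{Construction of the Example}\label{sec:proof-example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
We use a lacunary series of Weierstrass type and the usual aliasing of a cosine on a regular grid. Let $\cX$ be a single point, $k_\cX=1$ and $Y=1$, so that $\cH_K=\cH_{k_\Theta}$. Define
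\[
k_\Theta(s,\theta)=\sum_{p\ge1}c_p\cos\big(2\pi2^p(s-\theta)\big),\qquad c_p=2^{-p}p^{-2}.
\]
This kernel is $C^1$ because $\sum_p2^pc_p<\infty$. Its features are $\sqrt{c_p}\cos(2\pi2^p\theta)$ and $\sqrt{c_p}\sin(2\pi2^p\theta)$. Hence $g_p(\theta)=\cos(2\pi2^p\theta)$ satisfies $\|g_p\|^2\le1/c_p$. Moreover, every $h\in\cH_K$ is a uniformly convergent series in these features, so it has integral zero on both $[0,\frac12]$ and $[\frac12,1]$.

For both losses, $v(\theta,1,u)\ge\frac12(1-u)$ when $\theta\ge\frac12$. Thus every $h\in\cH_K$ satisfies
\[
R(h)\ge\frac12\int_{1/2}^1\big(1-h(\theta)\big)\,d\theta=\frac14 .
\]
Now take $m=2^p$, $n=m^2$ and $\lambda=c_p/4$. The nodes are the multiples of $1/m$ in $[0,1)$, where $g_p=1$. So $\tR_S(g_p)=0$ and
\[
\tR_S(h^*)\le J_S(g_p)\le\frac\lambda{2c_p}=\frac18 .
\]
Finally, as $p\to\infty$ we have $\lambda n=2^p/(4p^2)\to\infty$, while for $\alpha<1$
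\[
\frac{\log m}{\lambda^\alpha m}=(4p^2)^\alpha\,2^{-(1-\alpha)p}\,p\log2\to0.\qedhere
\]
\end{proof}

\begin{remark}
Within their proof, \citet{brault} also invoke that $\partial_1k_\Theta(\cdot,\theta)$ has finitely many zeros. Adding this as a hypothesis does not restore uniformity. Add $A(2-s)(2-\theta)$ to the kernel above, with $A>\sup|\partial_1k_\Theta|$. The derivative then has no zeros, the RKHS gains only the multiples of $2-\theta$, and $\|g_p\|^2\le1/c_p$ still holds. Let $w=-\frac5{14}$ on $[0,\frac12)$ and $w=\frac12$ on $[\frac12,1]$. Then $\int_0^1wh=0$ for all $h$ in the new RKHS, and $\theta-1\le w(\theta)\le\theta$. For QR it follows that $R(h)\ge\int_0^1w\,(1-h)=\frac1{14}$. The choice $\lambda=c_p/14$ leaves a gap of at least $\frac1{28}$.
\end{remark}

\end{document}
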